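# POSTERIOR CONTRACTION FOR THE INVERSE SCATTERING PROBLEM WITH FIXED COMPLEX GAUSSIAN SIEVE PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayesian recovery of a refractive index in $\mathbb R^3$ from $N$ noisy far-field measurements at one frequency, with a prior that does not depend on $N$. For randomly truncated Gaussian wavelet priors, Furuya, Kow and Wang proved contraction only within a slowly growing Sobolev ball. We remove this condition for a modified prior of regularity $t>3$: the coefficients are circular complex Gaussians, the truncation level has a heavier tail (geometric, for example), and the prior is restricted to fixed pointwise bounds. At every truth in $H^t$ with the prescribed support and bounds, real ones included, the posterior and its mean converge in $L^2$ at the rate $(\log N)^{5/2-t}(\log\log N)^{t-2}$. The proof rests on a dimension-free small ball estimate for holomorphic maps and covers a general class of forward maps. Artificial examples show that, within this class, the rate is sharp and neither the complex coefficients nor the heavier tail can be dropped.

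## 1. INTRODUCTION

This paper concerns the frequentist validity of Bayesian inversion for the inverse medium scattering problem. Let $D\subset\mathbb R^3$ be a bounded smooth domain, $k>0$, and $n=1+F$, where the contrast $F$ is bounded, complex-valued and zero outside $D$. For $\theta\in\mathbb S^2$, the total field $u=e^{ikx\cdot\theta}+u^{\rm sca}$ solves

$$\Delta u+k^2nu=0\ \text{ in }\mathbb R^3,\qquad \lim_{|x|\to\infty}|x|\big(\partial_{|x|}u^{\rm sca}-iku^{\rm sca}\big)=0. \tag{1.1}$$

The scattering amplitude $u_n^\infty$ is defined by

$$u^{\rm sca}(x)=\frac{e^{ik|x|}}{|x|}u_n^\infty(\theta',\theta)+o(|x|^{-1}),\qquad \theta'=x/|x|. \tag{1.2}$$

Let $\mu$ be the uniform probability measure on $\mathbb S^2\times\mathbb S^2$ and put $\mathcal G(F)=u^\infty_{1+F}$. Identifying $\mathbb C$ with $\mathbb R^2$, we observe

$$Y_i=\mathcal G(F)(X_i)+\sigma W_i,\qquad X_i\sim\mu,\quad W_i\sim N(0,I_2),\quad i=1,\dots,N, \tag{1.3}$$

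where $\sigma>0$ and all the $X_i,W_i$ are independent. The question is whether the posterior concentrates at the index $n_0$ that generated the data.

The inverse problem is only logarithmically stable, and only under a smoothness bound [HH01, Man01]. In [FKW24], as in [AN19] for the Calderón problem, such a bound is enforced by shrinking a Gaussian prior by a power of $N$. Following [DF86], Giordano and Nickl [GN20] asked whether a prior independent of $N$ can be used instead. They showed that random truncation works for an elliptic problem with Hölder stability. The recent general theory of Giordano and Szabó [GS26] also assumes Hölder stability. For *linear* problems with logarithmic stability, fixed Gaussian priors are treated in [Ray13, ASZ14].

Furuya, Kow and Wang [FKW] took up the question for (1.3). They proved that the posterior gives vanishing mass to those $n$ which are far from $n_0$ *and* lie in a Sobolev ball of logarithmically growing radius. Their rate is $(\log N)^{-\beta}$ with $\beta<1/2$. The posterior mass outside the ball is not controlled, so consistency does not follow.

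The obstacle is the prior mass bound. Suppose that the media whose data are close to those of $n_0$ have prior mass $e^{-u}$. The posterior then avoids sets of much smaller prior mass, which for a Gaussian prior bounds Sobolev norms by about $\sqrt u$. The usual estimate of $u$ counts only media that are polynomially close to $n_0$. It gives a power of $N$, which a logarithmic stability estimate cannot absorb.

We prove that $u\lesssim(\log N)^5$ when the coefficients are circular complex Gaussians of regularity $t>3$ and the tail of the truncation level is not too thin. Up to the noise level, the data consist of $m\lesssim(\log N)^4$ holomorphic functions of $F$. On a random complex subspace of dimension $m+1$ through the truth, their common level set cannot be compact. Averaging over the subspace gives the required mass. Together with a stability estimate that needs only $L^\infty$ bounds, this yields contraction of the whole posterior at the rate $(\log N)^{5/2-t}(\log\log N)^{t-2}$, for every truth in $H^t$ with the prescribed support and pointwise bounds.

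Our small ball lemma is a local relative of Klartag's Gaussian waist inequality for zero sets of entire maps [Kla18], which is proved by stochastic localization. For linear maps, small ball probabilities were related to entropy in [KL93]. The low effective dimension of the data is the mechanism behind the instability theorem of [Man01]. The closest stability result is that of Wang and Liao [WL26], who obtained the optimal logarithmic exponent for near-field data and real potentials in a fixed ball of $H^s$, $s\ge2$ an integer.

The scope of the result should be stated plainly. Our prior is not that of [FKW]: besides the two changes above, we impose pointwise bounds by restriction instead of by a link function. We do not decide whether their real prior is consistent for the scattering map. We do show that, for real coefficients, consistency does not follow from the three properties of the forward map that we use. Our bound does not improve when the truth is smoother than $H^t$.

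Section 2 describes the model and Section 3 states the results. Section 4 proves the contraction theorem. Appendix A verifies its hypotheses for the scattering problem, and Appendix B contains the counterexamples.

## 2. THE STATISTICAL MODEL

We write $\lesssim$ and $\simeq$ for bounds up to constants that depend only on the fixed data of the problem. We use $\|\cdot\|_p$ for the norm of $L^p(\mathbb R^3)$, $\hat f$ for the unitary Fourier transform, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and the bilinear pairing $\langle f,g\rangle=\int fg$. Let $C_0(D)$ be the Banach space of continuous complex functions on $\mathbb R^3$ that vanish outside $D$. For compact $K\subset D$, let $H^t_K$ consist of the functions in $H^t(\mathbb R^3)$ supported in $K$.

Fix $M_0>1$ and $0<\gamma\le\gamma_0$, where $\gamma_0=\gamma_0(D,k,M_0)$ comes from Lemma A.1. The parameter space is

$$\mathcal F=\{F\in C_0(D):\ 0<\operatorname{Re}(1+F)<M_0,\ -\gamma<\operatorname{Im}F<M_0\}. \tag{2.1}$$

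It is a bounded open neighbourhood of $0$ and involves no bound on derivatives. The arbitrarily small gain $\gamma$ makes lossless media interior points.

For the regularity $t$ of the prior and $\rho\ge2$, we measure high frequencies by

$$|f|_\rho=\big\|\min\{1,(\langle\xi\rangle/\rho)^t\}\hat f\big\|_2 .$$

Thus $\|\hat f\|_{L^2(|\xi|>\rho)}\le|f|_\rho\le\min\{\|f\|_2,\rho^{-t}\|f\|_{H^t}\}$.

**Definition 2.1.** A map $\mathcal G:\mathcal F\to C(\mathbb S^2\times\mathbb S^2)$ is *admissible* if there are constants $S,C\ge1$ such that the following hold for all sufficiently large integers $\rho$.

(i) $\mathcal G$ is holomorphic and $\sup_{F\in\mathcal F}\|\mathcal G(F)\|_\infty\le S$.

(ii) There is a complex subspace $E_\rho\subset L^2(\mu)$ with $\dim E_\rho\le C\rho^4$ and $\operatorname{dist}_{L^2(\mu)}(\mathcal G(F),E_\rho)\le\rho^{-\rho}$ for all $F\in\mathcal F$.

(iii) For all $F_1,F_2\in\mathcal F$,
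$$\|F_1-F_2\|_2\le C|F_1-F_2|_\rho+\rho^{C\rho}\|\mathcal G(F_1)-\mathcal G(F_2)\|_{L^2(\mu)}.$$

**Remark 2.2.** The scattering map $F\mapsto u^\infty_{1+F}$ is admissible for every $t>0$. Properties (i) and (ii) are proved in Section A.1, and (iii) follows from Theorem A.4.

Let $\mathbb P^N_F$ be the law of the data $\mathcal D_N=(Y_i,X_i)_{i\le N}$ in (1.3). A prior $\Pi$ on $\mathcal F$ has the posterior

$$\Pi(A\mid\mathcal D_N)=\frac{\int_Ae^{\ell^{(N)}(F)}\,d\Pi(F)}{\int_{\mathcal F}e^{\ell^{(N)}(F)}\,d\Pi(F)},\qquad \ell^{(N)}(F)=-\frac1{2\sigma^2}\sum_{i=1}^N|Y_i-\mathcal G(F)(X_i)|^2. \tag{2.2}$$

## 3. MAIN RESULTS

Let $\{\Psi_{\ell r}\}_{\ell\ge-1,\,r}$ be a real orthonormal basis of $L^2(\mathbb R^3)$ of compactly supported Daubechies wavelets of regularity greater than $t$. Then $\|f\|_{H^t}^2\simeq\sum2^{2\ell t}|\langle f,\Psi_{\ell r}\rangle|^2$; see [GN21, Chapter 4]. Fix a compact set $K\subset D$ and a real $\chi\in C_c^\infty(D)$ equal to $1$ near $K$. Let $\mathcal R_\ell$ be the set of $r$ for which $\operatorname{supp}\Psi_{\ell r}$ meets $K$, so that $|\mathcal R_\ell|\lesssim2^{3\ell}$. For a sequence $z=(z_{\ell r})$ put

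$$\mathcal Tz=\chi\sum_{\ell\ge-1}\sum_{r\in\mathcal R_\ell}2^{-\ell t}z_{\ell r}\Psi_{\ell r}.$$

With $|z|$ the $\ell^2$-norm, we have

$$\|\mathcal Tz\|_{H^t}\lesssim|z|,\qquad \|\mathcal Tz\|_\infty\lesssim\sum_\ell2^{-\ell(t-3/2)}\max_r|z_{\ell r}|. \tag{3.1}$$

Every $F_0\in H^t_K$ equals $\mathcal Th$ for some $h$ with $|h|\lesssim\|F_0\|_{H^t}$.

Let the $Z_{\ell r}$ be independent standard complex Gaussians, with density $\pi^{-1}e^{-|z|^2}$ on $\mathbb C$. Let $J\in\mathbb N\cup\{\infty\}$ be independent of them and satisfy, for some $C_J>0$,

$$\Pr(J\ge j)\ge e^{-C_Jj^4}\qquad\text{for all }j\ge1. \tag{3.2}$$

Geometric and Poisson laws qualify, as does the untruncated case $J=\infty$. The prior is

$$\Pi=\frac{\Pi'(\,\cdot\cap\mathcal F)}{\Pi'(\mathcal F)},\qquad \Pi'=\text{law of }\ \chi\sum_{-1\le\ell\le J}\ \sum_{r\in\mathcal R_\ell}2^{-\ell t}Z_{\ell r}\Psi_{\ell r}. \tag{3.3}$$

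Here $\Pi'(\mathcal F)>0$, since a centred Gaussian measure charges every neighbourhood of $0$. For comparison, [GN20, FKW] use real coefficients and the much thinner tail

$$\Pr(J>j)=\exp(-2^{3j}\log2^{3j}). \tag{3.4}$$

Set

$$\rho_N=\frac{\log N}{\log\log N},\qquad \varepsilon_N=\rho_N^{2-t}\sqrt{\log N}=(\log N)^{5/2-t}(\log\log N)^{t-2}.$$

**Theorem 3.1.** *Let $t>3$, let $\Pi$ be given by (3.2)–(3.3), and let $\mathcal G$ be the scattering map or any other admissible map. For every $F_0\in\mathcal F\cap H^t_K$ there is $L>0$ such that the set of $F$ satisfying*

$$\|\mathcal G(F)-\mathcal G(F_0)\|_{L^2(\mu)}\le L\rho_N^2\sqrt{\frac{\log N}N},\qquad\|F-F_0\|_2\le L\varepsilon_N,\qquad\|F-F_0\|_\infty\le L\rho_N^{3/2}\varepsilon_N$$

*has posterior probability $1-O_{\mathbb P^N_{F_0}}(e^{-\rho_N^4\log N})$ as $N\to\infty$.*

Note that $F-F_0=n-n_0$. The last bound tends to zero when $t>4$. The ordinary posterior mean also converges, with no truncation.

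**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, the estimator $\bar n_N=1+\mathbb E^\Pi[F\mid\mathcal D_N]$ satisfies*
$$\mathbb P^N_{F_0}\big(\|\bar n_N-n_0\|_2>2L\varepsilon_N\big)\to0 .$$

The next theorem marks the limits of the general result. Its forward maps are constructed for this purpose and are not scattering maps.

**Theorem 3.3.** *Let $t>3$ and let $K$ have nonempty interior. For each of (a) and (b) there are an admissible cubic polynomial map $\mathcal G$, a real $F_0\in\mathcal F\cap H^t_K$, a number $a>0$ and a sequence $N_i\to\infty$ along which the following limit holds in $\mathbb P^N_{F_0}$-probability.*

*(a) For the prior of Theorem 3.1, $\Pi(\|F-F_0\|_2\le a\varepsilon_N/2\mid\mathcal D_N)\to0$.*

*(b) Suppose that in (3.3) the $Z_{\ell r}$ are replaced by real $N(0,1)$ variables, or (3.2) is replaced by (3.4), or both. Then $\Pi(\|F-F_0\|_2\le a/2\mid\mathcal D_N)\to0$, so the posterior is inconsistent.*

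For the scattering map and $K$ with nonempty interior, no estimator converges faster than $\rho_N^{-t}$ uniformly over a ball of $H^t_K$ (Remark A.5). The exponent in Theorem 3.1 is therefore within $5/2$ of the minimax exponent.

## 4. PROOF OF THEOREMS

We begin with the small ball estimate. Its bound involves the number $m$ of equations but not the number $p$ of variables.

**Lemma 4.1.** *Let $\|\cdot\|_*$ be a seminorm on $\mathbb C^p$. Let $g:\{\|z\|_*<2\}\to\mathbb C^m$ be holomorphic, with $g(0)=0$ and $|g|\le1$. Let $Z,Z_0,\dots,Z_m$ be independent standard complex Gaussian vectors in $\mathbb C^p$, and let $\mathcal E$ be the event*
$$\sup_{a\in\mathbb C^{m+1},\,|a|\le1}\Big\|\sum_{j=0}^ma_jZ_j\Big\|_*\le1 .$$
*Then, for $0<\delta\le1$,*
$$\Pr\big(\|Z\|_*\le1,\ |g(Z)|\le\delta\big)\ge\Pr(\mathcal E)\,(\delta/3)^{2m+2}.$$

*Proof.* On $\mathcal E$, the map $\varphi(a)=g(\sum a_jZ_j)$ is holomorphic on the ball $|a|<2$ of $\mathbb C^{m+1}$ and vanishes at $0$. We use two standard facts [Chi89, §3]: the common zero set of $m$ holomorphic functions of $m+1$ variables has no isolated points, and a compact analytic subset of a domain in $\mathbb C^{m+1}$ is finite.

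If $\varphi$ had no zero on the unit sphere, its zeros in the unit ball would form a compact analytic set, and $0$ would be isolated. Hence $\varphi(a_*)=0$ for some unit vector $a_*$. By Cauchy's estimate, $\varphi$ is $1$-Lipschitz on $|a|\le1$. Thus $|\varphi|\le\delta$ on the cap $\{|a|=1,\ |a-a_*|\le\delta\}$. The sphere is covered by at most $(3/\delta)^{2m+2}$ such caps, so each has normalized measure at least $(\delta/3)^{2m+2}$.

Now let $a$ be uniform on the sphere and independent of the $Z_j$. By circular symmetry, $\sum a_jZ_j$ has the law of $Z$. Fubini's theorem gives the claim. $\square$

From now on we write $d(F)=\|\mathcal G(F)-\mathcal G(F_0)\|_{L^2(\mu)}$.

**Proposition 4.2.** *Under the hypotheses of Theorem 3.1, for all large integers $\rho$,*
$$\Pi\big(d(F)\le4\rho^{-\rho}\big)\ge\exp(-C\rho^5\log\rho).$$

*Proof.* Put $\delta=\rho^{-\rho}$ and $m=\dim E_\rho\lesssim\rho^4$, and write $F_0=\mathcal Th$. Choose $b>0$ with $\{\|F-F_0\|_\infty<4b\}\subset\mathcal F$. By Cauchy's estimate, $\mathcal G$ is $(S/b)$-Lipschitz on $\{\|F-F_0\|_\infty\le3b\}$.

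Choose $\ell_0$ with $2^{3\ell_0}\simeq\rho^4$ and let $j_0=\lceil3\log_2(1/\delta)\rceil$. We split sequences into the blocks $\ell\le\ell_0$, $\ell_0<\ell\le j_0$ and $\ell>j_0$, labelled lo, mid and hi.

*Low levels.* There are $O(\rho^4)$ coordinates. If each $Z_{\ell r}$ is within $c\delta^2$ of $h_{\ell r}$, with $c$ small, then (3.1) gives
$$\|\mathcal T(Z^{\rm lo}-h^{\rm lo})\|_\infty\le\delta^2. \tag{4.1}$$
This has probability at least $e^{-2|h|^2}\delta^{C\rho^4}$.

*High levels.* We have $\mathbb E\max_r|Z_{\ell r}|\lesssim\sqrt\ell$ and $t-3/2>1$. Hence
$$\mathbb E\sum_{\ell>j_0}2^{-\ell(t-3/2)}\max_r(|Z_{\ell r}|+|h_{\ell r}|)\lesssim2^{-j_0}\le\delta^3 .$$
By Markov's inequality, with probability at least $1/2$,
$$\|\mathcal T(\mathbf 1_{\ell\le j}Z^{\rm hi}-h^{\rm hi})\|_\infty\le\delta^2\qquad\text{for all }j_0\le j\le\infty. \tag{4.2}$$
Also $\Pr(J\ge j_0)\ge e^{-C(\rho\log\rho)^4}$ by (3.2).

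*Middle levels.* Let $P$ be the orthogonal projection onto $E_\rho\cong\mathbb C^m$. On the middle block define
$$\|z\|_*=\frac{\|\mathcal Tz\|_\infty}b,\qquad g(z)=\frac{P\big(\mathcal G(F_0+\mathcal Tz)-\mathcal G(F_0)\big)}{2S}.$$
These satisfy the hypotheses of Lemma 4.1. By (3.1) and Cauchy–Schwarz,
$$\mathbb E\sup_{|a|\le1}\Big\|\sum_ja_jZ_j\Big\|_*\lesssim\sum_{\ell>\ell_0}2^{-\ell(t-3/2)}\,\mathbb E\max_r\Big(\sum_{j=0}^m|Z_{j,\ell r}|^2\Big)^{1/2}\lesssim\sum_{\ell>\ell_0}2^{-\ell(t-3/2)}\sqrt{m+\ell}.$$
For $\ell>\ell_0$ we have $m+\ell\lesssim2^{3\ell}$. The last sum is therefore $O(2^{-\ell_0(t-3)})$, which tends to zero because $t>3$. So $\Pr(\mathcal E)\ge1/2$ for large $\rho$. By Lemma 4.1, the set $A=\{\|z\|_*\le1,\ |g(z)|\le\delta/(2S)\}$ satisfies $\Pr(Z^{\rm mid}\in A)\ge\delta^{C\rho^4}$.

The density of $Z^{\rm mid}$ with respect to the law of $Z^{\rm mid}-h^{\rm mid}$ has second moment $e^{2|h^{\rm mid}|^2}$. Cauchy–Schwarz thus gives
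$$\Pr(Z^{\rm mid}-h^{\rm mid}\in A)\ge e^{-2|h|^2}\Pr(Z^{\rm mid}\in A)^2\ge\delta^{C'\rho^4}. \tag{4.3}$$

The events in (4.1), (4.2), (4.3) and $\{J\ge j_0\}$ are independent. Their intersection has probability at least $\exp(-C\rho^5\log\rho)$. On it, $F=F_0+\mathcal Tz+R$ with $z\in A$ and $\|R\|_\infty\le2\delta^2$. Hence $F\in\mathcal F$, and Definition 2.1(ii) gives
$$d(F)\le2S|g(z)|+2\delta+2S\delta^2/b\le4\delta .$$
Since $\Pi\ge\Pi'$ on subsets of $\mathcal F$, the proposition follows. $\square$

Next we record the standard testing argument of [GGV00] in the form that we need.

**Proposition 4.3.** *Let $\mathcal G$ be admissible, $F_0\in\mathcal F$, and $\Pi$ any prior on $\mathcal F$. Suppose that $\Pi(d\le N^{-1/2})\ge e^{-u_N}$ with $u_N\to\infty$ along some sequence of sample sizes. Put $\delta_N^2=(u_N+\rho_N^4\log N)/N$. Then there is $L$ such that, along this sequence,*
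$$\Pi\big(A_N\cup\{d>L\delta_N\}\mid\mathcal D_N\big)=O_{\mathbb P^N_{F_0}}(e^{-u_N})$$
*for any Borel sets $A_N$ with $\Pi(A_N)\le e^{-3u_N}$.*

*Proof.* Let $\Lambda(F)=\ell^{(N)}(F)-\ell^{(N)}(F_0)$. On $\{d\le N^{-1/2}\}$,
$$\mathbb E_{F_0}|\Lambda(F)|\le\frac{Nd(F)^2}{2\sigma^2}+\frac{\sqrt N\,d(F)}\sigma\lesssim1 .$$
Apply Jensen's inequality to $\Pi$ conditioned on this set, and then Markov's inequality. We get $\int e^\Lambda d\Pi\ge e^{-2u_N}$ with probability tending to one. Since $\mathbb E_{F_0}\int_{A_N}e^\Lambda d\Pi=\Pi(A_N)$, the claim for $A_N$ follows.

The squared Hellinger distance between the laws of one observation under $F_1$ and $F_2$ is
$$2\int\big(1-e^{-|\mathcal G(F_1)-\mathcal G(F_2)|^2/8\sigma^2}\big)d\mu\simeq\|\mathcal G(F_1)-\mathcal G(F_2)\|^2_{L^2(\mu)}.$$
For $\rho=\lceil\rho_N\rceil$ we have $\rho^{-\rho}=N^{-1+o(1)}$. By Definition 2.1(i)–(ii), $\mathcal G(\mathcal F)$ is therefore covered by $e^{C\rho_N^4\log N}$ sets of diameter at most $N^{-1/2}$.

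By the Le Cam–Birgé theorem [GV17, Appendix D], if two laws have Hellinger distance $h$, the first can be tested against the ball of radius $h/2$ about the second with both errors at most $e^{-cNh^2}$. Take such a test for each covering set that contains some $\mathcal G(F)$ with $d(F)>L\delta_N$, and let $\phi$ be their maximum. For large $L$,
$$\mathbb E_{F_0}\phi\to0,\qquad\mathbb E_{F_0}\Big[(1-\phi)\int_{d>L\delta_N}e^\Lambda d\Pi\Big]\le e^{-cL^2N\delta_N^2}\le e^{-3u_N}.$$
Together with the bound on the denominator, this completes the proof. $\square$

*Proof of Theorem 3.1.* Proposition 4.2 with $\rho=\lceil\rho_N\rceil$ shows that Proposition 4.3 applies with $u_N=C\rho_N^4\log N$, $C\ge1$. This gives the first bound.

Given $J$, the variable $|F|_\rho$ is a $C\rho^{-t}$-Lipschitz function of the Gaussian coefficients, by (3.1). Its second moment is at most
$$\sum_{\ell,r}2^{-2\ell t}|\chi\Psi_{\ell r}|_\rho^2\lesssim\sum_\ell2^{3\ell}\min\{\rho^{-2t},2^{-2\ell t}\}\lesssim\rho^{3-2t}.$$
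Gaussian concentration, followed by integration over $J$, gives
$$\Pi'\big(|F|_\rho>C\rho^{-t}(\rho^{3/2}+v)\big)\le e^{-v^2}\qquad(\rho\ge2,\ v>0). \tag{4.4}$$

Now take $\rho=\lfloor c\rho_N\rfloor$, with $c$ so small that the factor $\rho^{C\rho}$ in Definition 2.1(iii) is at most $N^{1/4}$. Let $A_N$ be the union over $j\ge0$ of the events in (4.4), with $2^j\rho$ in place of $\rho$ and $v=2\sqrt{u_N}+j$. Then $\Pi(A_N)\le e^{-3u_N}$ for large $N$. Outside $A_N$, the difference $f=F-F_0$ satisfies
$$|f|_{2^j\rho}\lesssim(2^j\rho)^{-t}\big((2^j\rho)^{3/2}+\sqrt{u_N}+\|F_0\|_{H^t}\big)\lesssim2^{-j(t-3/2)}\varepsilon_N\qquad(j\ge0).$$
If also $d(F)\le L\delta_N$, Definition 2.1(iii) yields
$$\|f\|_2\lesssim\varepsilon_N+N^{1/4}\delta_N\lesssim\varepsilon_N .$$
Cauchy–Schwarz on dyadic shells then gives
$$\|f\|_\infty\lesssim\|\hat f\|_1\lesssim\rho^{3/2}\|f\|_2+\sum_{j\ge0}(2^j\rho)^{3/2}|f|_{2^j\rho}\lesssim\rho_N^{3/2}\varepsilon_N .$$
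The theorem now follows from Proposition 4.3. $\square$

*Proof of Corollary 3.2.* The set $\mathcal F$ is bounded in $L^2$. Therefore
$$\|\bar n_N-n_0\|_2\le L\varepsilon_N+C\,\Pi(\|F-F_0\|_2>L\varepsilon_N\mid\mathcal D_N),$$
and the last term is $o(\varepsilon_N)$ in probability. $\square$

## APPENDIX A. INVERSE SCATTERING PROBLEM

### A.1. Forward problem

Put $q=k^2F$ and
$$Vf(x)=\int_D\frac{e^{ik|x-y|}}{4\pi|x-y|}f(y)\,dy .$$
The operator $V$ is compact on $L^2(D)$, bounded from $L^2(D)$ to $L^\infty(\mathbb R^3)$, and symmetric for $\langle\cdot,\cdot\rangle$. Problem (1.1) is equivalent to $(I-Vq)u=e^{ikx\cdot\theta}$ on $D$. The operator $I-Vq$ is injective whenever $n\in L^\infty$, $\operatorname{Re}n\ge0$ and $\operatorname{Im}n\ge0$; see [Kir21, Section 7.2].

**Lemma A.1.** *There is $\gamma_0>0$ such that, for $\gamma\le\gamma_0$, the inverses $(I-Vq)^{-1}$ exist and are bounded on $L^2(D)$ and on $L^\infty(D)$, uniformly in $F\in\mathcal F$.*

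*Proof.* Suppose that for no $\gamma$ is $I-Vq$ uniformly bounded below on $L^2(D)$. Then there are potentials $q_j$, allowed by (2.1) with $\gamma=1/j$, and unit vectors $u_j$ with $u_j-Vq_ju_j\to0$. Along a subsequence, $q_j\to q$ weakly-$*$ and, by compactness, $u_j\to u$ strongly. Then $u=Vqu$ and $u\ne0$. The limiting index has nonnegative real and imaginary parts, a contradiction.

The Fredholm alternative gives invertibility. The $L^\infty$ bound follows from $(I-Vq)^{-1}=I+Vq(I-Vq)^{-1}$. $\square$

The amplitude is
$$u_n^\infty(\theta',\theta)=\frac1{4\pi}\big\langle T_qe^{ik\theta\cdot x},e^{-ik\theta'\cdot x}\big\rangle,\qquad T_q=q(I-Vq)^{-1}. \tag{A.1}$$
Lemma A.1 and the holomorphy of operator inversion give Definition 2.1(i).

Let $E_\rho$ consist of the functions that are polynomials of degree less than $2\rho$ in each of $\theta,\theta'$. Its dimension is $16\rho^4$. Replace both exponentials in (A.1) by their Taylor polynomials of degree $2\rho-1$. The result lies in $E_\rho$, and the error is at most $C^\rho/(2\rho)!\le\rho^{-\rho}$ for large $\rho$. This proves Definition 2.1(ii).

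### A.2. Inverse problem

Let $B_R=\{|x|<R\}$. After a dilation, which changes only the constant $C$ in Theorem A.4, we may assume $\overline D\subset B_1$. For $F_1,F_2\in\mathcal F$ put
$$q_j=k^2F_j,\qquad f=q_1-q_2,\qquad\delta=\|u^\infty_{1+F_1}-u^\infty_{1+F_2}\|_{L^2(\mu)}.$$
The first lemma is a far-field form of [HH01, Lemma 3.2].

**Lemma A.2.** *If $u_j\in L^2(B_3)$ solves $(\Delta+k^2+q_j)u_j=0$ in $B_3$ for $j=1,2$, then for every integer $M\ge2$,*
$$\Big|\int fu_1u_2\Big|\le C\big(M^{CM}\delta+2^{-M}\|f\|_2\big)\|u_1\|_{L^2(B_3)}\|u_2\|_{L^2(B_3)}.$$

*Proof.* The operators $T_q$ are symmetric, and $T_{q_1}-T_{q_2}=(I-q_2V)^{-1}f(I-Vq_1)^{-1}$. Hence
$$\mathcal B(v_1,v_2):=\langle(T_{q_1}-T_{q_2})v_1,v_2\rangle=\int f\cdot(I-Vq_1)^{-1}v_1\cdot(I-Vq_2)^{-1}v_2 .$$
By Lemma A.1,
$$|\mathcal B(v_1,v_2)|\lesssim\|f\|_2\|v_1\|_{L^\infty(D)}\|v_2\|_{L^\infty(D)}. \tag{A.2}$$
The functions $v_j=u_j-Vq_ju_j$ solve $(\Delta+k^2)v_j=0$ in $B_3$. They satisfy $\|v_j\|_{L^2(B_3)}\lesssim\|u_j\|_{L^2(B_3)}$ and $\int fu_1u_2=\mathcal B(v_1,v_2)$.

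Let $v$ be any solution of $(\Delta+k^2)v=0$ with $\|v\|_{L^2(B_3)}\le1$. Expand it as $v=\sum_lj_l(k|x|)Y_l(x/|x|)$, where $j_l$ is the spherical Bessel function and $Y_l$ is a spherical harmonic of degree $l$. Uniformly for $r\le3$,
$$j_l(kr)=\frac{(kr)^l}{(2l+1)!!}\big(1+O(1/l)\big);$$
see [CK19, Section 2.4]. Orthogonality gives $\|Y_l\|_{L^2}^2\int_0^3j_l(kr)^2r^2dr\le1$, and $\|Y_l\|_\infty\lesssim\sqrt{l+1}\,\|Y_l\|_{L^2}$. The $l$-th term is therefore $O((l+1)3^{-l})$ on $B_1$. So the partial sum $v'$ over $l\le M$ is uniformly bounded on $B_1$, and $|v-v'|\lesssim2^{-M}$ there. By the Funk–Hecke formula,
$$v'(x)=\int_{\mathbb S^2}e^{ikx\cdot\theta}g(\theta)\,d\theta,\qquad g=\sum_{l\le M}\frac{Y_l}{4\pi i^l},\qquad\|g\|_{L^2}\le M^{CM}.$$

Apply this decomposition to $v_1$ and $v_2$. Estimate $\mathcal B(v_1',v_2')$ by (A.1) and Cauchy–Schwarz, and the remaining terms by (A.2). $\square$

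We next construct complex geometrical optics solutions. We use Hähner's shifted lattice [Häh96] to obtain a regular fundamental solution in the sense of [Hör83, Chapter 10].

**Lemma A.3.** *There are $\tau_0$ and $C$ with the following property. Let $F\in\mathcal F$, $q=k^2F$, and $\zeta=\alpha+i\tau\omega$, where $\alpha\in\mathbb R^3$, $\omega\in\mathbb S^2$, $\tau\ge\tau_0$ and $\zeta\cdot\zeta=k^2$. Then $(\Delta+k^2+q)u=0$ has a solution $u=e^{i\zeta\cdot x}(1+w)$ in $B_3$, where $w=w'+w''\in L^2(\mathbb R^3)$ and*
$$|\widehat{w'}(\eta)|\le\frac{C|\hat q(\eta)|}{\tau\langle\omega\cdot\eta\rangle},\qquad\|w''\|_2\le C\tau^{-2},\qquad\|w\|_4\le C\tau^{-3/4}.$$

*Proof.* Let $p(\eta)=|\eta|^2+2\zeta\cdot\eta$, the symbol of $-\Delta-2i\zeta\cdot\nabla$, and put $\tilde p=\tau+|p|$. Take orthonormal coordinates with first axis $\omega$, and let $\mathbb L=\frac12\mathbb Z^3+\frac14\omega$. On $\mathbb L$ we have $|p|\ge\tau/2$, so $\tilde p\le3|p|$. Fix a radial $\psi\in C_c^\infty(B_5)$ equal to $1$ on $B_4$, and define the distribution
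$$\Gamma(x)=\frac{\psi(x)}{(4\pi)^3}\sum_{\lambda\in\mathbb L}\frac{e^{i\lambda\cdot x}}{p(\lambda)}.$$
By Poisson summation, $(-\Delta-2i\zeta\cdot\nabla)\Gamma$ equals the Dirac mass at $0$ in $B_4$.

For large $\tau$ we have $|\zeta|\le2\tau$, and hence $|\lambda+\zeta|\lesssim\tilde p(\lambda)$. Taylor's formula gives $\tilde p(\eta)\lesssim\langle\eta-\lambda\rangle^2\tilde p(\lambda)$. Since $\hat\psi$ decays rapidly,
$$|\hat\Gamma(\eta)|\lesssim\sum_{\lambda\in\mathbb L}\frac{|\hat\psi(\eta-\lambda)|}{\tilde p(\lambda)}\lesssim\frac1{\tilde p(\eta)}\lesssim\frac1{\tau\langle\omega\cdot\eta\rangle}. \tag{A.3}$$
Note that $\operatorname{Re}p=|\eta+\alpha|^2-|\alpha|^2$ and $\operatorname{Im}p=2\tau\omega\cdot\eta$. Cylindrical coordinates about the line $-\alpha+\mathbb R\omega$ then give
$$\|\hat\Gamma\|_4^4\lesssim\int\tilde p^{-4}d\eta\le\frac\pi{2\tau}\int_{\mathbb R^2}\frac{dz}{(\tau+|z|)^4}\lesssim\tau^{-3}. \tag{A.4}$$

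By (A.3), for large $\tau$ the equation $w=\Gamma*(q(1+w))$ is solvable by contraction in $L^2$, with $\|w\|_2\lesssim\tau^{-1}$. Since $B_3-\overline D\subset B_4$, the corresponding $u$ solves the equation in $B_3$. Put $w'=\Gamma*q$ and $w''=\Gamma*(qw)$. The first two bounds follow from (A.3). The Hausdorff–Young and Hölder inequalities give $\|w\|_4\lesssim\|\hat\Gamma\|_4\|q(1+w)\|_2$, so the third follows from (A.4). $\square$

As in [WL26, Section 3], we sum the errors over all low frequencies and absorb the result. That argument uses an $H^2$ bound on the potentials. We avoid it by averaging over $\omega$, a device taken from Haberman and Tataru [HT13].

**Theorem A.4.** *There is $C=C(D,k,M_0)$ such that, for all $F_1,F_2\in\mathcal F$ and $\rho\ge2$,*
$$\|F_1-F_2\|_2\le2\|\hat F_1-\hat F_2\|_{L^2(|\xi|>\rho)}+\rho^{C\rho}\|u^\infty_{1+F_1}-u^\infty_{1+F_2}\|_{L^2(\mu)}.$$

*Proof.* Let $\tau=A\rho$, with $A\ge\max\{1,\tau_0\}$ to be chosen. For $0<|\xi|\le\rho$, take orthonormal $\omega,\omega'\perp\xi$ and set
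$$\zeta_{1,2}=-\frac\xi2\pm\Big(\sqrt{\tau^2+k^2-|\xi|^2/4}\;\omega'+i\tau\omega\Big).$$
Lemma A.3 provides solutions with $\|u_j\|_{L^2(B_3)}\lesssim e^{3\tau}$ and
$$u_1u_2=e^{-i\xi\cdot x}(1+w_1'+w_2'+R),\qquad\|R\|_2=\|w_1''+w_2''+w_1w_2\|_2\lesssim\tau^{-3/2}.$$
Lemma A.2 with $M=\lceil12\tau\rceil$ then gives
$$|\hat f(\xi)|\le\tau^{C\tau}\delta+C\tau^{-3/2}\|f\|_2+\frac C\tau\sum_{j=1}^2I_j(\xi,\omega),\qquad I_j=\int\frac{|\hat f(\xi-\eta)||\hat q_j(\eta)|}{\langle\omega\cdot\eta\rangle}\,d\eta. \tag{A.5}$$

Let $I_j'$ be the part of this integral over $|\eta|\ge|\xi|/2$. By Cauchy–Schwarz,
$$(I_j')^2\le\|f\|_2^2\int_{|\eta|\ge|\xi|/2}|\hat q_j(\eta)|^2\langle\omega\cdot\eta\rangle^{-2}d\eta .$$
Write $\operatorname{Av}$ for the average over unit vectors $\omega\perp\xi$, and $\vartheta$ for the angle between $\xi$ and $\eta$. Then
$$\operatorname{Av}\langle\omega\cdot\eta\rangle^{-2}=(1+|\eta|^2\sin^2\vartheta)^{-1/2},\qquad\int_{|\xi|\le\min\{\rho,2|\eta|\}}\frac{d\xi}{|\eta|\sin\vartheta}\lesssim\frac{\min\{\rho,2|\eta|\}^3}{|\eta|}\lesssim\rho^2 .$$
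It follows that
$$\int_{|\xi|\le\rho}\operatorname{Av}(I_j')^2\,d\xi\lesssim\rho^2\|f\|_2^2\|q_j\|_2^2 .$$
In the rest of $I_j$ we have $|\xi-\eta|\ge|\xi|/2$. The substitution $\eta\mapsto\xi-\eta$ preserves $\langle\omega\cdot\eta\rangle$, so this part obeys the same bound, with the roles of $f$ and $q_j$ exchanged.

We square (A.5), average over $\omega$ and integrate over $\xi$. This gives
$$\|\hat f\|_{L^2(|\xi|\le\rho)}\le\tau^{C\tau}\delta+C(A^{-3/2}+A^{-1})\|f\|_2,$$
with $C$ independent of $A$. Choose $A$ so that the last coefficient is at most $1/2$, add the frequencies $|\xi|>\rho$, and absorb. $\square$

**Remark A.5.** The examples of [Man01] and [WL26, Section 4] give the lower bound quoted in Section 3. Move the origin to an interior point of $K$, which multiplies all amplitudes by the same unimodular function. In cylindrical coordinates let $F_\pm=\pm c\,l^{-t}\psi(r,x_3)\cos l\varphi$. Here $\psi\neq0$ is real, smooth and supported in $K$ away from the axis, $l=4\rho$, and $\rho=\lceil\rho_N\rceil$. These functions have $H^t$-norm $O(c)$, and $\|F_+-F_-\|_2\simeq\rho_N^{-t}$.

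The difference of their amplitudes changes sign under rotation by $\pi/l$. This rotation preserves $E_\rho$ and has no eigenvalue $-1$ there. The difference is therefore orthogonal to $E_\rho$, and its norm is at most $2\rho^{-\rho}=o(N^{-1/2})$. So the Kullback–Leibler divergence between $\mathbb P^N_{F_+}$ and $\mathbb P^N_{F_-}$ tends to zero, and no estimator can distinguish the two media.

## APPENDIX B. EXAMPLES OF FORWARD MAPS

We prove Theorem 3.3. The data will be explained equally well by two kinds of media, and the prior will favour the wrong kind.

**Construction.** Let $\mathcal I_\ell$ be the set of $r$ with $\operatorname{supp}\Psi_{\ell r}\subset K$. For large $\ell$ we have $|\mathcal I_\ell|\simeq2^{3\ell}$, and $\chi\Psi_{\ell r}=\Psi_{\ell r}$ for all $r\in\mathcal R_\ell$. Choose $b>0$ with $\{\|F\|_\infty<4b\}\subset\mathcal F$.

Given integers $N_i$, write $\varrho_i=\rho_{N_i}$ and $s_i=N_i^{-1/10}$, and define $j_i$ by $3\varrho_i\le2^{j_i}<6\varrho_i$. With $a>0$ small, choose $\ell_i$ and $a_i$ as follows:

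- in case (a), $2^{\ell_i}\simeq\varrho_i^{4/3}$ and $a_i=a\varepsilon_{N_i}$;
- in case (b), $2^{\ell_i}\simeq\varrho_i^{t}$ and $a_i=a$.

Take $N_1$ large and let the sequence grow so fast that $N_{i+1}\ge N_i^{20}$, $\varrho_{i+1}\ge2\varrho_i$ and $j_i<\ell_i<j_{i+1}$. Pick $r_i\in\mathcal I_{\ell_i}$ and put
$$F_0=\sum_is_i\Psi_{\ell_ir_i},\qquad\phi_i=|\mathcal I_{j_i}|^{-1/2}\sum_{r\in\mathcal I_{j_i}}\Psi_{j_ir},\qquad c_{ir}(F)=\langle F-F_0,\Psi_{\ell_ir}\rangle .$$
Then $F_0\in H^t_K$, $\|\phi_i\|_2=1$ and $\langle F_0,\phi_i\rangle=0$. For $N_1$ large and $a$ small, $\sum_i s_i\|\Psi_{\ell_ir_i}\|_\infty\le b$ and $\|a_i\phi_i\|_\infty\le b$.

The functions $e^{i\pi\nu\theta_3}$, $\nu\in\mathbb Z$, are bounded and orthonormal in $L^2(\mu)$. Let $e_{\ell r}$ and $e'_{ir}$ be distinct members of this family. Define
$$P_i(F)=\sum_{r\in\mathcal I_{\ell_i}}c_{ir}(F)\,e'_{ir}\ \text{ in case (a)},\qquad P_i(F)=\Big(\sum_{r\in\mathcal I_{\ell_i}}c_{ir}(F)^2\Big)e'_{ir_i}\ \text{ in case (b)},$$
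and
$$\mathcal G(F)=\sum_{\ell,r}2^{-\ell2^\ell}\langle F,\Psi_{\ell r}\rangle e_{\ell r}+\sum_is_i\big(a_i-\langle F,\phi_i\rangle\big)P_i(F). \tag{B.1}$$
The first sum runs over all wavelets whose support meets $\overline D$.

**Admissibility.** On $\mathcal F$ we have $\|P_i\|_{L^2(\mu)}\lesssim1$ and $\|P_i\|_\infty\lesssim\varrho_i^2$. Both sums therefore converge uniformly, which gives Definition 2.1(i).

For (ii), keep the terms with $2^\ell\le4\rho$ and those with $\varrho_i\le20\rho$. They lie in a space of dimension $O(\rho^4)$. Since $s_i\le\varrho_i^{-\varrho_i/10}$, the remainder is $O(\rho^{-2\rho})$.

For (iii), let $f=F_1-F_2$. By the first sum in (B.1), the wavelet projection of $f$ onto the levels $2^\ell\le\rho$ has norm at most $\rho^\rho\|\mathcal G(F_1)-\mathcal G(F_2)\|_{L^2(\mu)}$. The complementary projection has norm at most $1$ on $L^2$, and norm $O(\rho^{-t})$ from $H^t$ to $L^2$. Splitting $\hat f$ at $\langle\xi\rangle=\rho$ bounds its contribution by $C|f|_\rho$.

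**Prior mass.** Let $N=N_i$, and put $F_*=\sum_{i'<i}s_{i'}\Psi_{\ell_{i'}r_{i'}}+a_i\phi_i=\mathcal Th$. Then $|h|^2\lesssim1+a_i^2\varrho_i^{2t}$. Consider the event that

- $J\ge j_i$;
- $|Z_{\ell r}-h_{\ell r}|\le N^{-2}$ for all $\ell\le j_i$;
- the levels above $j_i$ contribute at most $b$ in the supremum norm.

For real or complex coefficients, its probability is at least
$$\Pr(J\ge j_i)\exp\big(-Ca_i^2\varrho_i^{2t}-C\varrho_i^3\log N\big).$$

On this event $F\in\mathcal F$, and each part of $\mathcal G(F)-\mathcal G(F_0)$ is small:

- The projection of $F-F_0$ onto the levels below $j_i$ is $O(N^{-2})$. This controls those levels in the first sum of (B.1), and the terms $i'<i$ in the second.
- The weights of the levels $\ell\ge j_i$ are at most $N^{-2}$, and $\sum_{i'>i}s_{i'}\lesssim N^{-2}$.
- In the $i$-th term, $\langle F,\phi_i\rangle=a_i+O(N^{-2})$.

Hence $d(F)\lesssim N^{-2}$. Under (3.2) we have $-\log\Pr(J\ge j_i)\lesssim(\log\varrho_i)^4$, and under (3.4) it is $O(\varrho_i^4)$. So Proposition 4.3 applies along $N_i$, with
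$$u_N=Ca^2\varrho_i^4\log N\ \text{ in case (a)},\qquad u_N=C\varrho_i^{2t}\ \text{ in case (b)},$$
where $C$ is independent of $a$ and $i$ is large.

**Media near the truth.** Let $A_N=\{\|F-F_0\|_2\le a_i/2,\ d(F)\le L\delta_N\}$. On this set $|a_i-\langle F,\phi_i\rangle|\ge a_i/2$. For large $i$ it follows that
$$\|P_i(F)\|_{L^2(\mu)}\le\frac{2L\delta_N}{a_is_i}\le N^{-1/3}. \tag{B.2}$$
If $J<\ell_i$, the left side equals $s_i$ in case (a) and $s_i^2$ in case (b), which contradicts (B.2). So $J\ge\ell_i$ on $A_N$.

In case (a), (B.2) confines each $Z_{\ell_ir}$, $r\in\mathcal I_{\ell_i}$, to a fixed disc of radius $N^{-1/4}$. Thus $\Pi(A_N)\lesssim\exp(-c\varrho_i^4\log N)$, with $c$ independent of $a$.

In case (b) with real coefficients, (B.2) bounds a sum of nonnegative squares. It confines each of these $Z_{\ell_ir}$ to a fixed interval of length at most $1$, so $\Pi(A_N)\lesssim\exp(-c\varrho_i^{3t})$. Under (3.4), the same bound follows from $J\ge\ell_i$ alone, for real or complex coefficients.

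In all cases $\Pi(A_N)\le e^{-3u_N}$, provided $a$ is small and $i$ is large. By Proposition 4.3, the posterior mass of $\{\|F-F_0\|_2\le a_i/2\}$ tends to zero along $N_i$. $\square$

## REFERENCES

[AN19] K. Abraham and R. Nickl, On statistical Calderón problems, *Math. Stat. Learn.* 2 (2019).

[ASZ14] S. Agapiou, A. M. Stuart and Y.-X. Zhang, Bayesian posterior contraction rates for linear severely ill-posed inverse problems, *J. Inverse Ill-Posed Probl.* 22 (2014).

[Chi89] E. M. Chirka, *Complex Analytic Sets*, Kluwer, 1989.

[CK19] D. Colton and R. Kress, *Inverse Acoustic and Electromagnetic Scattering Theory*, 4th ed., Springer, 2019.

[DF86] P. Diaconis and D. Freedman, On the consistency of Bayes estimates, *Ann. Statist.* 14 (1986).

[FKW24] T. Furuya, P.-Z. Kow and J.-N. Wang, Consistency of the Bayes method for the inverse scattering problem, *Inverse Problems* 40 (2024).

[FKW] T. Furuya, P.-Z. Kow and J.-N. Wang, Consistency of the Bayes method for the inverse scattering problem with randomly truncated sieve priors, preprint.

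[GGV00] S. Ghosal, J. K. Ghosh and A. W. van der Vaart, Convergence rates of posterior distributions, *Ann. Statist.* 28 (2000).

[GV17] S. Ghosal and A. W. van der Vaart, *Fundamentals of Nonparametric Bayesian Inference*, Cambridge University Press, 2017.

[GN21] E. Giné and R. Nickl, *Mathematical Foundations of Infinite-Dimensional Statistical Models*, revised ed., Cambridge University Press, 2021.

[GN20] M. Giordano and R. Nickl, Consistency of Bayesian inference with Gaussian process priors in an elliptic inverse problem, *Inverse Problems* 36 (2020).

[GS26] M. Giordano and B. Szabó, On adaptive posterior contraction rates in Bayesian nonlinear statistical inverse problems, arXiv:2612.42746.

[HT13] B. Haberman and D. Tataru, Uniqueness in Calderón's problem with Lipschitz conductivities, *Duke Math. J.* 162 (2013).

[Häh96] P. Hähner, A periodic Faddeev-type solution operator, *J. Differential Equations* 128 (1996).

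[HH01] P. Hähner and T. Hohage, New stability estimates for the inverse acoustic inhomogeneous medium problem and applications, *SIAM J. Math. Anal.* 33 (2001).

[Hör83] L. Hörmander, *The Analysis of Linear Partial Differential Operators II*, Springer, 1983.

[Kir21] A. Kirsch, *An Introduction to the Mathematical Theory of Inverse Problems*, 3rd ed., Springer, 2021.

[Kla18] B. Klartag, Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets, *J. Geom. Anal.* 28 (2018).

[KL93] J. Kuelbs and W. V. Li, Metric entropy and the small ball problem for Gaussian measures, *J. Funct. Anal.* 116 (1993).

[Man01] N. Mandache, Exponential instability in an inverse problem for the Schrödinger equation, *Inverse Problems* 17 (2001).

[Ray13] K. Ray, Bayesian inverse problems with non-conjugate priors, *Electron. J. Stat.* 7 (2013).

[WL26] Y. Wang and D. Liao, Optimal logarithmic stability and finite measurements in phaseless inverse medium scattering, arXiv:2612.50551.
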